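# Attainable efficiency of order-of-addition designs under arbitrary pairwise constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*: Order-of-addition (OofA) experiments often require some of the $m$ components to precede others. Optimal designs are known for special constraint patterns, while general methods either enumerate the feasible orders or carry no guarantee. This paper studies the pairwise ordering model under an arbitrary consistent set of constraints. The optimal $D$-value per factor is shown to equal, up to a factor $O(\log^2 m)$, a computable entropy term times the best achievable balance of the factors. A randomized polynomial-time construction is then given that uses two runs per parameter. Up to logarithmic factors, its $D$-efficiency is at least $m^{-2/3}$, and its $A$- and $G$-efficiencies are at least $m^{-1}$. All three exponents are proved to be the best possible in polynomial time, assuming the Small Set Expansion Hypothesis and that NP has no randomized quasi-polynomial-time algorithms. For series-parallel constraints, which include groups, parallel sequences and assembly trees, the $D$-efficiency is bounded below by an absolute constant. By contrast, the full design has exponentially small $D$-efficiency already for two parallel sequences.

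## 1 Introduction

An order-of-addition (OofA) experiment studies how a response depends on the sequence in which $m$ components are applied. The standard model is the pairwise ordering (PWO) model of Van Nostrand (1995) and Voelkel (2019). When every order is allowed, Peng, Mukerjee and Lin (2019) proved that the full design is optimal for a wide class of criteria. This benchmark underlies later work on fractions, such as Chen, Mukerjee and Lin (2020) and Georgiou, Evangelaras and Stylianou (2026).

In scheduling and survey design, some components must precede others. Chen, Lin, Rios and Zhang (2025) treated groups of components arranged in a fixed order, with at most one further constraint in each group. They proved that the full design remains $D$- and $G$-optimal, and they constructed optimal fractions. They also observed that two constraints on four components can destroy the optimality of the full design, and they left general constraints as an open problem.

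Existing general methods do not settle this problem. Rios and Lin (2025) use a multiplicative algorithm, which works with the list of all feasible orders, and simulated annealing, which has no efficiency guarantee. The rounding theory of Allen-Zhu et al. (2021) also starts from a list of candidate runs. The method of Pillai et al. (2024) avoids the list by solving an integer program at each step.

This paper asks what efficiency can be guaranteed in polynomial time under arbitrary constraints. The first step is to show that the correlations among the PWO factors contribute a computable term, so that the only remaining difficulty is to balance each factor separately. This leads to designs with $2p$ runs for $p$ parameters. Up to logarithmic factors, they have $D$-efficiency at least $m^{-2/3}$ and $A$- and $G$-efficiency at least $m^{-1}$. If the constraints are given as the relations common to $k$ orders, the $D$-efficiency is at least $c/(k\log^2k)$ for every $m$. These results are unconditional. Under the two complexity assumptions named in the abstract, none of the exponents $2/3$, $1$ and $1$ can be improved.

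The balancing problem is related to the fractional dimension of Brightwell and Scheinerman (1992) and the reversal ratio of Brightwell and Keller (2015). Chalermsook, Laekhanukit and Nanongkai (2013) showed that the dimension of a partial order is hard to approximate. That result does not directly apply here, because a few pairs can determine the dimension while having little effect on the design criteria.

Section 2 sets up the model. Section 3 estimates the optimal $D$-value. Section 4 constructs the designs, and Section 5 gives the matching limits. Section 6 concludes. Proofs are in the Appendix.

## 2 Modeling under arbitrary pairwise constraints

### 2.1 Preliminaries

Let $\mathcal C$ be a set of constraints $i\to j$, and suppose that the set $\Pi$ of feasible orders is nonempty. Write $i\prec j$ if $\mathcal C$ forces $i$ to precede $j$, directly or by transitivity. A *chain* is a set that is totally ordered by $\prec$. A pair of distinct components is *free* if neither is forced to precede the other. Put

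$$L(i)=\{j:j\prec i\},\qquad U(i)=\{j:i\prec j\},\qquad F(i)=\{j:\{i,j\}\text{ is free}\},$$

and let $L[i]=L(i)\cup\{i\}$ and $U[i]=U(i)\cup\{i\}$. Let $d_i=|F(i)|$, and let $d_e=d_i+d_j$ for a free pair $e=\{i,j\}$. The number of free pairs is $q\ge1$.

A component with $d_i=0$ has a fixed position and may be deleted. We therefore assume that every $d_i\ge 1$, so that $2\le m\le 2q$. The components are labeled so that $(1,\dots,m)$ is feasible. Logarithms are natural unless a base is shown, $c$ denotes a positive absolute constant, and $\mathrm{GM}$ denotes the geometric mean over the free pairs.

Let $I_{ij}(\sigma)=1$ if $i$ precedes $j$ in the order $\sigma$, and $-1$ otherwise. Removing the factors that are constant on $\Pi$ gives the model

$$y=\beta_0+\sum_{i<j,\ \{i,j\}\text{ free}}\beta_{ij}I_{ij}(\sigma)+\epsilon,\qquad\sigma\in\Pi. \tag{1}$$

It has $p=q+1$ parameters and contains both models of Chen et al. (2025).

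Let $x(\sigma)$ be the vector of regressors, and let $M(\xi)=\sum_\sigma\xi(\sigma)x(\sigma)x(\sigma)^T$ for a design measure $\xi$ on $\Pi$. The $D$-, $A$- and $G$-values are $\det M$, $\operatorname{tr}M^{-1}$ and $\max_{\sigma\in\Pi}x(\sigma)^TM^{-1}x(\sigma)$. Each efficiency is taken relative to the best design measure for that criterion, with the usual power $1/p$ for $D_{\rm eff}$. The $A$-value is at least $p$, since $M$ has unit diagonal. The optimal $G$-value is $p$ (Kiefer and Wolfowitz, 1960).

A free pair $e=\{i,j\}$ with $i<j$ is *inverted* if $j$ precedes $i$. Let $Y_e=(1-I_{ij})/2$ indicate this event. Let $\mu=(\mu_e)$ and $\Gamma(\xi)$ be the mean and covariance matrix of $Y=(Y_e)$ under $\xi$. Put $\Phi(\xi)=\{\det\Gamma(\xi)\}^{1/q}$ and $\Phi^*=\max_\xi\Phi(\xi)$. Since $\det M=4^q\det\Gamma$,

$$D_{\rm eff}(\xi)=\{\Phi(\xi)/\Phi^*\}^{q/p}\ge\Phi(\xi)/\Phi^*. \tag{2}$$

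Block inversion gives

$$x^TM^{-1}x=1+(Y-\mu)^T\Gamma^{-1}(Y-\mu),\qquad \operatorname{tr}M^{-1}=1+\tfrac14\{\operatorname{tr}\Gamma^{-1}+(\mathbf 1-2\mu)^T\Gamma^{-1}(\mathbf 1-2\mu)\}. \tag{3}$$

Hence, if $\Gamma\succeq\operatorname{diag}(\gamma_e)$ with all $\gamma_e>0$, the $A$- and $G$-values are both at most $1+\sum_e1/\gamma_e$.

### 2.2 Interval systems and balance

In any feasible order, the position of $i$ lies in the interval $R_i=[\,|L(i)|,\ m-|U(i)|\,]$, whose length is $d_i+1$. If $e=\{i,j\}$ is free, the sets $L(i)$, $U(j)$ and $e$ are disjoint, and likewise with $i$ and $j$ exchanged. Thus $R_i$ and $R_j$ overlap in length at least 2, and

$$R_i\cup R_j\text{ is an interval of length at most }d_e. \tag{4}$$

In particular, $i$ and $j$ are never more than $d_e$ positions apart.

An *interval system* is a family of intervals $J_i\subseteq R_i$, of lengths $z_i>0$, such that $\sup J_i\le\inf J_j$ whenever $i\prec j$. The next lemma is essentially due to Kahn and Kim (1995). The formulation with intervals follows Cardinal et al. (2013).

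**Lemma 1.** *Let $z^*$ maximize $\sum_i\log z_i$ subject to $\sum_{i\in C}z_i\le m$ for every chain $C$. There is an interval system with lengths $z_i^*$. Moreover, there is a random chain $C$ whose intervals always tile $[0,m]$ and for which $\Pr(i\in C)=1/z_i^*$ for all $i$.*

For a free pair $e=\{i,j\}$, define

$$\lambda_e=\frac{\min(z_i^*,z_j^*)}{d_e},\qquad\Lambda=\mathrm{GM}(\lambda_e),\qquad\rho_e(\xi)=\min(\mu_e,1-\mu_e),\qquad B(\xi)=\mathrm{GM}\{\rho_e(\xi)\}.$$

The *entropy term* $\Lambda$ depends only on the constraints. The *balance* $B(\xi)$ depends only on the column means of the design. Let $B^*=\max_\xi B(\xi)$.

**Example 1.** Without constraints, $z_i^*=m$ and $\Lambda=m/(2m-2)$. For two parallel sequences $a_1\to\dots\to a_n$ and $b_1\to\dots\to b_n$, we have $z_i^*=2$ and $\Lambda=1/n$. In both cases $B^*=1/2$.

## 3 The optimal value of the $D$-criterion

### 3.1 An upper bound for all designs

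Under general constraints the full design no longer provides a benchmark. The following theorem supplies one.

**Theorem 1.** *Under Model (1), every nonsingular design measure satisfies*

$$\Phi(\xi)\le 680\,\Lambda\,B(\xi)\log_2^2\{1/B(\xi)\}\le770\,\Lambda .$$

### 3.2 A matching lower bound

Balance alone gives no lower bound, since a perfectly balanced design may be singular. The following construction converts balance into information.

**Construction 1** (Smoothing).

Step 1. Input an interval system $(J_i)$ and a design measure $\nu$.

Step 2. Independently draw an order $\sigma$ from $\nu$, a uniform point $u_i\in J_i$ for each $i$, and a number $\theta\ge0$ with $\Pr(\theta>s)=1/\{1+\log(1+s)\}$.

Step 3. Output the components in increasing order of $t_i=u_i+\theta\,\mathrm{pos}_\sigma(i)$, where $\mathrm{pos}_\sigma(i)$ is the position of $i$ in $\sigma$.

The output is feasible, because both terms of $t_i$ respect $\prec$. Denote its distribution by $\tilde\nu$.

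**Theorem 2.** *For a free pair $e=\{i,j\}$, let $g_e\ge1$ be the smallest distance between the positions of $i$ and $j$ over the support of $\nu$. Then $\Gamma(\tilde\nu)\succeq\operatorname{diag}(\gamma_e)$, where*

$$\gamma_e=\frac{\min(z_i,z_j)}{d_e}\cdot\frac{\rho_e(\nu)}{640\log^2(6d_e/g_e)}.$$

The logarithm here is at most $\log(12m)$. Theorems 1 and 2 therefore match up to logarithmic factors.

**Corollary 1.** *For every consistent set of constraints,*

$$c\,\Lambda B^*/\log^2m\le\Phi^*\le c^{-1}\Lambda B^*\log^2m.$$

## 4 Construction of fractional designs

### 4.1 Construction of balanced design measures

Two inputs for Construction 1 are given. The first serves the $A$- and $G$-criteria and uses the chain orders of Hiraguchi (1955). The *mirror image* of a procedure applies it to the reversed constraints and labels, and then reverses its output.

**Construction 2.**

Step 1. Input an interval system and a random chain with $\Pr(i\in C)\ge1/(2z_i)$ for all $i$. Draw $C=\{i_1\prec\dots\prec i_r\}$.

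Step 2. List $L[i_1]$, $L[i_2]\setminus L[i_1]$, $\dots$, $L[i_r]\setminus L[i_{r-1}]$ and then the remaining components, each set in label order.

Step 3. With probability $1/2$ output this order. Otherwise use the mirror image of Step 2.

The second input serves the $D$-criterion. To perform the *upward sort* of a set $S$, rank its elements uniformly at random. Put $i$ before $j$ if the top-ranked element of $S\cap(U[i]\,\triangle\,U[j])$ belongs to $U[i]$. This is a lexicographic order on the distinct sets $S\cap U[i]$, and it respects $\prec$. Similar random orders were used by Füredi and Kahn (1986) and Brightwell and Scheinerman (1992). The random pivot below is a form of dependent random choice (Fox and Sudakov, 2011).

**Construction 3.**

Step 1. Let $\sigma_0=(1,\dots,m)$, and let $\sigma_1$ be the upward sort of all components.

Step 2. Choose $W$ uniformly from $\{2,4,\dots,2^K\}$, where $K=\lceil\log_2(2m)\rceil$. Cut the integers into blocks of length $W$ with a uniformly random offset, and intersect the blocks with $\{1,\dots,m\}$.

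Step 3. In each nonempty block $V$, choose a uniformly random pivot $a$. List $V\cap L[a]$ in label order, then the upward sort of $V\cap F(a)$, and then $V\cap U(a)$ in label order. Concatenate the blocks to obtain $\sigma_2$.

Step 4. Obtain $\sigma_3$ and $\sigma_4$ from the mirror images of the procedures for $\sigma_1$ and $\sigma_2$. Output one of $\sigma_0,\dots,\sigma_4$ uniformly at random.

**Theorem 3.** *Let $\nu_1$ and $\nu_2$ be the output distributions of Constructions 2 and 3.*

*(i) For every free pair $e=\{i,j\}$, $\rho_e(\nu_1)\ge1/\{4\min(z_i,z_j)\}$.*

*(ii) For every consistent set of constraints, $B(\nu_2)\ge c\,m^{-2/3}/\log^2m$.*

*(iii) For every $\varepsilon>0$ there are constraints, with $m$ arbitrarily large, for which $B^*\le m^{-2/3+\varepsilon}$.*

The exponent $2/3$ has the following origin. If $\{a,b\}$ and $\{a,b'\}$ are both hard to invert, with $a<b,b'$, then the pivot $a$ usually makes $\{b,b'\}$ easy to invert. A counting argument yields about one easy pair for every two hard pairs.

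### 4.2 Construction of designs with $2p$ runs

A *realizer* is a set of $k$ feasible orders in which every free pair appears in both directions (Dushnik and Miller, 1941).

**Construction 4.**

Step 1. Input the constraints and, optionally, a realizer.

Step 2. Find an interval system with all $z_i\ge1$ that maximizes $\sum_i\log z_i$ to within $0.1$. Find a random chain as required in Construction 2.

Step 3. Let $\xi$ be the equal mixture of $\tilde\nu_1$ and $\tilde\nu_2$. If a realizer is given, let $\nu_3$ be uniform on it, and mix $\tilde\nu_1,\tilde\nu_2,\tilde\nu_3$ equally instead.

Step 4. Draw $O(m^6)$ independent orders from $\xi$. Output $2p$ runs selected from them by the greedy rule of Lemma 2 in the Appendix.

**Theorem 4.** *Construction 4 runs in polynomial time. For every consistent set of constraints, with probability at least $3/4$, its design satisfies*

$$D_{\rm eff}\ge\frac{c}{m^{2/3}\log^4m},\qquad A_{\rm eff}\ge\frac{c}{m\log^2m},\qquad G_{\rm eff}\ge\frac{c}{m\log^2m}$$

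*under Model (1). If a realizer of size $k$ is given, the same design also satisfies $D_{\rm eff}\ge c/(k\log^2k)$.*

*Series-parallel* constraints are built from single components by repeatedly placing one part entirely before another, or placing two parts side by side. They include the constraints of Chen et al. (2025), nested groups, parallel sequences and assembly trees. A realizer with $k=2$ is obtained recursively by concatenation, with side-by-side parts exchanged in the second order. For all such constraints, the $D$-efficiency is therefore at least an absolute constant. Similarly, if the components are partitioned into $k$ chains, then applying Step 2 of Construction 2 to each chain gives a realizer of size at most $k$.

**Example 2.** Take the two sequences of Example 1, with $n$ divisible by 4. Theorem 1 and the proof of Theorem 4 show that $\Phi^*$ has exact order $1/n$.

Now consider the full design. If $b_j$ precedes $a_i$, where $i\le n/4$ and $j>3n/4$, then fewer than $n/4$ of the first $n$ positions are held by the first sequence. By the hypergeometric tail bound of Hoeffding (1963), this has probability at most $e^{-n/8}$. Such pairs form one sixteenth of all free pairs, so Hadamard's inequality gives $\Phi\le e^{-n/128}$. Thus the full design, with $\binom{2n}{n}$ runs, has exponentially small $D$-efficiency. Construction 4 attains constant $D$-efficiency with $2n^2+2$ runs.

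## 5 Limits of polynomial-time constructions

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) concerns regular weighted graphs. It asserts that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two cases. In the first, some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$.

Only the following consequence is used. A *biclique* is a complete bipartite subgraph.

**Biclique gap** (Manurangsi, 2017, Lemma 9). *Assume SSEH, and fix $\delta>0$. Given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish whether it has a biclique with $(1/2-\delta)N$ vertices on each side, or no biclique with $\delta N$ vertices on each side.*

**Theorem 5.** *Assume SSEH, and assume that NP is not contained in bounded-error randomized time $\exp\{(\log N)^{O(1)}\}$. Fix $\varepsilon>0$. Then no randomized polynomial-time algorithm can output, for all consistent constraints with $m$ sufficiently large and with probability at least $2/3$, a design for Model (1) that satisfies any one of*

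$$D_{\rm eff}\ge m^{-2/3+\varepsilon},\qquad A_{\rm eff}\ge m^{-1+\varepsilon},\qquad G_{\rm eff}\ge m^{-1+\varepsilon}.$$

*Here a design is any explicit list of feasible orders with rational weights.*

Under these assumptions, Construction 4 attains the best polynomial-time exponent for all three criteria at once. The hard instances are close in form to the pairwise-group constraints of Chen et al. (2025). They consist of a bounded number of ordered groups, in which only some of the constraints between consecutive groups are imposed.

## 6 Concluding remarks

Under arbitrary pairwise constraints, $D$-optimal design for the PWO model is equivalent, up to logarithmic factors, to balancing the individual factors. Two runs per parameter give constant $D$-efficiency whenever a realizer of bounded size is available. In general they attain the exponents $2/3$, $1$ and $1$ for the $D$-, $A$- and $G$-criteria, and these exponents are optimal under the assumptions of Theorem 5.

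The guarantees concern orders of magnitude. The constants obtained here are small, so in practice the designs are best used as starting points for an exchange algorithm. It would be useful to know whether series-parallel constraints allow $D$-efficiency arbitrarily close to one, or constant $G$-efficiency, in polynomial time.

## Appendix

### Proof of Lemma 1

The Kuhn–Tucker conditions give multipliers $\alpha_C\ge0$ with $\sum_{C\ni i}\alpha_C=1/z_i^*$. They are supported on chains with $\sum_{i\in C}z_i^*=m$. Multiplying by $z_i^*$ and summing over $i$ gives $\sum_C\alpha_C=1$. This defines the random chain.

Let $a_i$ be the largest total $z^*$-length of a chain in $L(i)$, and put $J_i=[a_i,a_i+z_i^*]\subseteq[0,m]$. These intervals respect $\prec$, so those of a chain of total length $m$ tile $[0,m]$. Taking expectations gives $\sum_k\mathbf 1_{J_k}/z_k^*=1$ almost everywhere on $[0,m]$. Each summand has integral one, so integration over $[0,a_i]$ gives $a_i\ge|L(i)|$. Integration to the right of $J_i$ gives $m-a_i-z_i^*\ge|U(i)|$. Hence $J_i\subseteq R_i$. ∎

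### Proof of Theorem 1

Order the free pairs by decreasing difference of labels, breaking ties arbitrarily. Let $v_e$ be the residual variance in the linear regression of $Y_e$ on a constant and all earlier indicators. Then $\det\Gamma=\prod_ev_e$. Put $\psi(\rho)=\rho\log_2^2(1/\rho)$ and $w_e=v_e/\psi(\rho_e)$.

*Step 1. For every component $j$ and every chain $C$,*

$$\sum_{i\in C\cap F(j)}w_{\{i,j\}}\le20. \tag{5}$$

List the pairs $\{i,j\}$ with $i<j$ by increasing $i$, and separately those with $i>j$ by decreasing $i$. Along either list $e_1,e_2,\dots$, the label differences decrease, and $Y_{e_1}\le Y_{e_2}\le\cdots$ on $\Pi$. Using the preceding indicator or a constant as predictor gives

$$v_{e_r}\le\min(\mu_{e_r}-\mu_{e_{r-1}},\ \rho_{e_r}),\qquad\mu_{e_0}=0.$$

Taking such differences is the idea of the transfer map of Stanley (1986).

Fix $k\ge1$. By telescoping, the terms with $\mu_e\le2^{-k}$ contribute at most $2^{-k}$ to $\sum v_e$. Those with $\mu_e\ge1-2^{-k}$ contribute at most $2\cdot2^{-k}$, where the first of them is bounded by $\rho_e$. Also, $\psi(\rho)\ge k^22^{-k-1}$ for $2^{-k-1}<\rho\le2^{-k}$. Each list therefore contributes at most $\sum_k6/k^2<10$ to (5).

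*Step 2. If the intervals of $C$ in Lemma 1 tile $[0,m]$, then*

$$\sum_j\ \max_{i\in C\cap F(j)}d_i\le8\sum_{k\in C}(d_k+1)z_k^*, \tag{6}$$

*where an empty maximum is zero.*

For $t>0$, let $C_t=\{i\in C:d_i>t\}$. Both endpoints of $R_i$ are nondecreasing along $C$. So a connected component of $\bigcup_{i\in C_t}R_i$ equals $[\,|L(i')|,\ m-|U(i'')|\,]$, where $i'$ and $i''$ are the least and greatest indices contributing to it. Any $j$ that is free with a contributing index lies outside the disjoint sets $L(i')$ and $U(i'')$. Hence the cardinality of $\bigcup_{i\in C_t}F(i)$ is at most the length of $\bigcup_{i\in C_t}R_i$. This length is at most twice that of the union of the middle halves of the same intervals.

Suppose that a point in the middle half of $R_i$, with $i\in C_t$, lies in $J_k$, with $k\in C$. By monotonicity of the endpoints, $R_k$ contains this point and an endpoint of $R_i$. Thus $d_k+1>t/4$. It follows that

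$$\Big|\bigcup_{i\in C_t}F(i)\Big|\le2\sum_{k\in C:\ d_k+1>t/4}z_k^*.$$

Integration over $t>0$ gives (6).

*Step 3.* Take expectations over the random chain of Lemma 1. By (5), (6) and $m\le2q$,

$$\begin{aligned}\sum_e\frac{w_e}{\lambda_e}&\le\sum_j\sum_{i\in F(j)}\frac{w_{\{i,j\}}(d_i+d_j)}{z_i^*}=E\sum_j\sum_{i\in C\cap F(j)}w_{\{i,j\}}(d_i+d_j)\\&\le20\Big\{2q+8\sum_k(d_k+1)\Big\}\le680q.\end{aligned}$$

The arithmetic–geometric mean inequality gives $\mathrm{GM}(w_e)\le680\Lambda$. Applied to the numbers $\log_2(1/\rho_e)$, it also gives $\mathrm{GM}\{\psi(\rho_e)\}\le\psi\{B(\xi)\}$. This proves the first bound. The second follows from $\max\psi=\psi(e^{-2})<1.13$. ∎

### Proof of Theorem 2

Condition on $\sigma$ and $\theta$. The $t_i$ are then independent and uniform on translates of the $J_i$. We bound the second-order part of the decomposition of Hoeffding (1948) by using test functions.

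Let $e=\{i,j\}$ be free, with $i<j$, and suppose that the two translates intersect in $[s-h_e,s+h_e]$ with $h_e>0$. Define

$$f_e=\sin\{\pi(t_i-s)/h_e\}\cos\{\pi(t_j-s)/h_e\}$$

when $t_i$ and $t_j$ both lie in the intersection, and $f_e=0$ otherwise. For all other free pairs put $h_e=0$.

The function $f_e$ is a product of two independent factors with mean zero. It is therefore orthogonal to constants, and to $f_{e'}$ and $Y_{e'}$ for every $e'\ne e$. Since $Y_e=\mathbf 1\{t_j<t_i\}$, direct integration gives

$$E(Y_ef_e)=\frac{h_e^2}{\pi z_iz_j},\qquad E(f_e^2)=\frac{h_e^2}{z_iz_j}.$$

By Bessel's inequality, the conditional covariance matrix of $Y$ dominates $\operatorname{diag}\{h_e^2/(\pi^2z_iz_j)\}$. The unconditional covariance matrix dominates the expected conditional one. It remains to prove that $E(h_e^2)/(\pi^2z_iz_j)\ge\gamma_e$.

Put $z=\min(z_i,z_j)$ and $Z=\max(z_i,z_j)$. Now name the two components so that the midpoints of $J_i$ and $J_j$ satisfy $c_i\le c_j$. With probability at least $\rho_e(\nu)$, the order $\sigma$ puts $j$ before $i$, at some distance $g$ with $g_e\le g\le d_e$. Suppose also that

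$$\frac{c_j-c_i}{g}\le\theta\le\frac{c_j-c_i+Z/2}{g}. \tag{7}$$

Then the midpoint of the shorter translate lies in the longer one. Hence $h_e\ge z/4$ and $h_e^2/(\pi^2z_iz_j)\ge z/(160Z)$.

By (4), the upper limit in (7) is at most $d_e/g$. On the range (7), the density of $\theta$ therefore satisfies

$$\frac1{(1+\theta)\{1+\log(1+\theta)\}^2}\ge\frac{g}{2d_e\log^2(6d_e/g_e)}.$$

The range has length $Z/(2g)$, so its probability is at least $Z/\{4d_e\log^2(6d_e/g_e)\}$. Multiplying this by $\rho_e(\nu)$ and by $z/(160Z)$ gives $\gamma_e$. ∎

### Proof of Theorem 3(i) and Corollary 1

In Step 2 of Construction 2, each element of $C$ precedes all components that are free with it. In the mirror image it follows them. Thus each direction of a free pair $\{i,j\}$ has probability at least $\frac12\max\{\Pr(i\in C),\Pr(j\in C)\}$. This proves (i).

Together with Lemma 1, part (i) gives $B^*\ge1/(4m)$. Since $\psi$ increases on $(0,1/(8m)]$, we have $\psi(b)\le B^*\log_2^2(8m)$ for all $0<b\le B^*$. The upper bound of Corollary 1 now follows from Theorem 1. The lower bound follows from Theorem 2, with $z=z^*$ and a measure $\nu$ attaining $B^*$. ∎

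### Proof of Theorem 3(ii)

Let $r_e$ be the largest of the probabilities that $e$ is inverted in $\sigma_1,\dots,\sigma_4$. Since $\sigma_0$ inverts no pair, $\rho_e(\nu_2)\ge r_e/5$.

For a free pair $e=\{a,b\}$ with $a<b$, define

$$s^+(a,b)=|U[b]\cap F(a)|\ge1,\qquad s^-(a,b)=|L[a]\cap F(b)|\ge1.$$

We have $U[b]\setminus U[a]=U[b]\cap F(a)$ and $|U[a]\,\triangle\,U[b]|\le d_e$. So $\sigma_1$ inverts $e$ with probability at least $s^+(a,b)/d_e$. With the mirror image, this gives

$$r_e\ge s^\pm(a,b)/d_e. \tag{8}$$

Also, for a free pair $\{b,b'\}\subseteq S$, the upward sort of $S$ satisfies

$$\Pr(b'\text{ precedes }b)\ge1/(1+|S\cap U[b]|), \tag{9}$$

because it suffices that $b'$ outranks all of $S\cap U[b]$.

Put $\bar m=2m$ and $\varepsilon=1/\log\bar m$, and define $\eta$ by $\bar m^{\eta}=64K\varepsilon^{-4}$. By (8), $r_e\ge1/\bar m$, which proves the result for bounded $m$. We may thus assume that $\varepsilon\le1/2$, $\bar m^{-1/2}\le\varepsilon^4$ and $\eta<1$.

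Let $H_t$ be the set of free pairs with $r_e<\bar m^{-t}$, and let $N(t)=|H_t|$. We will prove that

$$\tfrac12N(t)+N(1+\eta-t)\le(1+13\varepsilon)q,\qquad 1/2\le t\le1. \tag{10}$$

Fix such a $t$, and regard each pair in $H_t$ as an arc $(a,b)$ with $a<b$. By (8), every arc satisfies

$$s^\pm(a,b)\le\min\{\bar m^{1-t},\ \varepsilon^4(d_a+d_b)\}. \tag{11}$$

*Step 1: remove arcs with very unequal degrees.* Fix $a$, and let $S$ consist of those $b$ with $(a,b)\in H_t$ and $d_b<\varepsilon d_a$. For $b\in S$, (11) gives $|U[b]\cap S|\le\varepsilon d_a$. Counting the ordered pairs of $S$ according to whether they are free gives

$$|S|^2\le\sum_{b\in S}(2|U[b]\cap S|+d_b)\le3\varepsilon d_a|S|.$$

So $|S|\le3\varepsilon d_a$. The same bound holds for arcs entering $a$. Since $\sum_ad_a=2q$, deleting all arcs with $\min(d_a,d_b)<\varepsilon\max(d_a,d_b)$ removes at most $12\varepsilon q$ arcs.

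*Step 2: prune.* While some $a$ has a positive number, less than $\varepsilon d_a$, of outgoing arcs, delete those arcs. Treat incoming arcs in the same way, and continue until neither rule applies. This removes at most $4\varepsilon q$ arcs. The remaining set $H$ satisfies $|H|\ge N(t)-16\varepsilon q$.

Let $n^+$ and $n^-$ denote out-degree and in-degree in $H$. Every arc $(a,b)\in H$ has $n^+(a)\ge\varepsilon d_a$, $n^-(b)\ge\varepsilon d_b$ and $\varepsilon\le d_a/d_b\le1/\varepsilon$.

*Step 3: count pairs with many common neighbors.* For an ordered pair $(b,b')$, possibly with $b=b'$, let $\omega^+(b,b')$ be the number of common in-neighbors divided by $n^-(b)$. Let $\omega^-(a,a')$ be the number of common out-neighbors divided by $n^+(a)$. Interpret $0/0$ as zero. These numbers lie in $[0,1]$, and

$$\sum_{b,b'}\omega^+(b,b')+\sum_{a,a'}\omega^-(a,a')=\sum_{(a,b)\in H}\left\{\frac{n^+(a)}{n^-(b)}+\frac{n^-(b)}{n^+(a)}\right\}\ge2|H|. \tag{12}$$

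Consider the ordered pairs of out-neighbors of $a$ that are equal or comparable. By (11), their number is at most $2\sum_{b:(a,b)\in H}s^+(a,b)\le4\varepsilon^3d_a^2$. Through $a$, each contributes $1/n^-(b)\le1/(\varepsilon^2d_a)$ to the first sum in (12). Pairs that are not free therefore contribute at most $8\varepsilon q$ in total. Free pairs with $\omega^+<\varepsilon$ contribute at most $2\varepsilon q$. The same bounds hold for the second sum.

Call a free pair *good* if $\omega^+\ge\varepsilon$ or $\omega^-\ge\varepsilon$ for at least one of its two orderings. Each good pair contributes at most 4 to (12). So the number of good pairs is at least

$$(2|H|-20\varepsilon q)/4\ge N(t)/2-13\varepsilon q.$$

*Step 4: good pairs are often inverted.* By symmetry, suppose that $\{b,b'\}$ is free and $\omega^+(b,b')\ge\varepsilon$. The set $A$ of common in-neighbors has $|A|\ge\varepsilon^2d_b$. Every element of $A\cup\{b'\}$ is free with $b$ and has degree at most $d_b/\varepsilon^2$. By (4), the labels in $A\cup\{b,b'\}$ have diameter $w\le4d_b/\varepsilon^2$.

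With probability $1/K$, Construction 3 chooses $W\in[2w,4w)$. All these labels then lie in one block with probability at least $1/2$. The pivot of that block lies in $A$ with probability at least $|A|/(4w)\ge\varepsilon^4/16$. Given such a pivot, (9) and (11) show that each direction of $\{b,b'\}$ has probability at least $\bar m^{t-1}/2$. Hence

$$r_{\{b,b'\}}\ge\frac{\varepsilon^4\bar m^{t-1}}{64K}=\bar m^{-(1+\eta-t)}.$$

No good pair belongs to $H_{1+\eta-t}$, and (10) follows.

*Step 5: integrate.* For $(1+\eta)/2\le t\le1$ we have $N(t)\le N(1+\eta-t)$. So (10) implies

$$N(t)+N(1+\eta-t)\le\tfrac43(1+13\varepsilon)q.$$

Integrating over this range, and using $N\le q$ on $[0,\eta]$, gives

$$\frac1q\sum_e\frac{\log(1/r_e)}{\log\bar m}=\frac1q\int_0^1N(t)\,dt\le\eta+\tfrac23(1-\eta)(1+13\varepsilon)\le\tfrac23+\tfrac\eta3+9\varepsilon.$$

Finally, $\bar m^{9\varepsilon}=e^9$ and $\bar m^{\eta/3}=O(\log^{5/3}m)$. This proves (ii). Part (iii) is proved together with Theorem 5. ∎

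### Proof of Theorem 4

The runs are selected by the lower barrier method of Batson, Spielman and Srivastava (2012). We include the short argument.

**Lemma 2.** *Given an explicit design measure with nonsingular moment matrix $M$, one can select in polynomial time $2p$ of its runs, with repetition allowed, whose moment matrix dominates $M/12$.*

*Proof.* Put $v=M^{-1/2}x$, so that $E(vv^T)=I$. Start from $Q=(p/2)I$, and maintain $Q\succ0$ and $\operatorname{tr}Q^{-1}\le2$.

At each step let $Q_1=Q-I/3\succ0$ and $\Delta=\operatorname{tr}Q_1^{-1}-\operatorname{tr}Q^{-1}=\frac13\operatorname{tr}(Q^{-1}Q_1^{-1})$. The Cauchy–Schwarz inequality gives

$$\Delta^2\le\tfrac19\operatorname{tr}(Q^{-1})\operatorname{tr}(Q^{-1}Q_1^{-2})\le\tfrac13\operatorname{tr}(Q^{-1}Q_1^{-2})=\operatorname{tr}Q_1^{-2}-3\Delta.$$

Hence $\operatorname{tr}Q_1^{-2}\ge\Delta(1+\operatorname{tr}Q_1^{-1})$. By averaging, some run satisfies $v^TQ_1^{-2}v\ge\Delta(1+v^TQ_1^{-1}v)$. Select it, and replace $Q$ by $Q_1+vv^T$. By the Sherman–Morrison formula, $\operatorname{tr}Q^{-1}$ does not increase. After $2p$ steps, the selected runs satisfy $\sum vv^T\succeq(2p/3-p/2)I=(p/6)I$. ∎

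*The interval system.* Lemma 1 gives $1\le z_i^*\le m$. Interval systems are described by $O(m^2)$ linear inequalities in their endpoints. After replacing the logarithm on $[1,m]$ by a piecewise linear approximation, the system in Step 2 of Construction 4 is found by linear programming.

Its lengths satisfy $\sum_iz_i/z_i^*=E\sum_{i\in C}z_i\le m$. Therefore

$$\sum_i\{z_i/z_i^*-1-\log(z_i/z_i^*)\}\le0.1.$$

Each term is nonnegative, so $z_i\ge z_i^*/2$. By Lemma 1, a random chain with $\Pr(i\in C)\ge1/(2z_i)$ exists. One is found by computing a unit flow through the acyclic graph of $\prec$, with these lower bounds at the vertices, and decomposing it into paths.

*The efficiency of $\xi$.* The covariance matrix of the mixture dominates $\Gamma(\tilde\nu_l)/3$ for each of its parts. Theorems 2 and 3(i) give $\Gamma(\xi)\succeq cI/(m\log^2m)$. By (3), the $A$- and $G$-values of $\xi$ are $O(pm\log^2m)$, while their optimal values are at least $p$. Theorems 2 and 3(ii) give $\Phi(\xi)\ge c\Lambda m^{-2/3}/\log^4m$.

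Suppose that a realizer of size $k$ is given, so that $\rho_e(\nu_3)\ge1/k$. If $d_e/g_e\ge t$ and $i$ is the endpoint of $e$ with the larger degree, then one of the $k$ orders places the other endpoint within $2d_i/t$ positions of $i$. There are at most $k\sum_i4d_i/t=8kq/t$ such pairs. The mean of $\log(d_e/g_e)$ is therefore at most

$$\int_0^\infty\min(1,8ke^{-s})\,ds=1+\log(8k).$$

Hence $\mathrm{GM}\{\log(6d_e/g_e)\}\le\log(131k)$, and Theorem 2 gives $\Phi(\xi)\ge c\Lambda/(k\log^2k)$. Since $\Phi^*\le770\Lambda$, (2) shows that $\xi$ satisfies all the stated bounds.

*The exact design.* Let $G$ be the $G$-value of $\xi$, and let $\hat M$ be the moment matrix of $n_0$ independent runs. Then

$$E\|M(\xi)^{-1/2}\hat MM(\xi)^{-1/2}-I\|_F^2\le pG/n_0.$$

A suitable $n_0=O(m^6)$ exceeds $40pG$. Markov's inequality then gives $\hat M\succeq M(\xi)/2$ with probability at least $0.9$. Lemma 2 returns $2p$ runs whose moment matrix dominates $M(\xi)/24$. Each efficiency thus falls by a factor of at most 24.

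Finite precision suffices for the sampling. For $\theta>m$, Construction 1 returns $\sigma$ itself. Also, $\Pr(|t_i-t_j|<s)\le2s$, because $z_i\ge1$. Generating the variables to $O(\log m)$ bits therefore reproduces the ideal sample with probability at least $0.99$. ∎

### Proofs of Theorem 5 and Theorem 3(iii)

The criteria involve all free pairs. We therefore first convert one large biclique into a covering of all edges of a nearly complete graph. The sampling step is the randomized graph product of Berman and Schnitger (1992).

**Lemma 3.** *Fix an integer $n_G\ge12$, put $\tau=1/n_G$, and choose $\delta>0$ with $64\sqrt\delta\le256^{-n_G}$. Let $H_0$ be a bipartite graph with $N$ vertices on each side. In randomized time $\exp\{(\log N)^{O(1)}\}$, one can construct a bipartite graph $H$ with $n\ge N$ vertices on each side, such that the following hold with probability $1-o(1)$.*

*(a) Suppose that $H_0$ has a biclique with at least $N/4$ vertices on each side. Then $H$ has at least $(1-\tau)n^2$ edges. Moreover, some random biclique of $H$ contains each edge $e$ with a probability $\kappa_e$ such that $\sum_e1/\kappa_e\le n^{2+2\tau}$.*

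*(b) Suppose that $H_0$ has no biclique with at least $\delta N$ vertices on each side. Then every biclique of $H$ has at most $9n^{1+\tau}$ edges.*

*Proof.* Put $k=\lceil\log_2\log N\rceil$ and $r=64^k$. Define three bipartite graphs in turn.

- The vertices of $H_1$ are $k$-tuples from $H_0$, adjacent if they are adjacent in *every* coordinate. Each side has $N_1=N^k$ vertices.
- The vertices of $H_2$ are $r$-tuples from $H_1$, adjacent if they are adjacent in *some* coordinate. Each side has $N_2=N_1^r$ vertices.
- The vertices of $H_3$ are $\ell$-tuples from $H_2$, adjacent if they are adjacent in *every* coordinate. Here $\ell$ is the least integer with $(4r)^\ell\ge N_2^2$.

Let $n=(4r)^{\ell n_G}$. Form $H$ by sampling $n$ vertices independently and uniformly from each side of $H_3$. Both $r$ and $\ell$ are $(\log N)^{O(1)}$, which gives the running time. The *area* of a biclique is the product of the densities of its two sides.

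(a) The graph $H_1$ has a biclique of area at least $16^{-k}$. Imposing it in a single coordinate gives $r$ bicliques of $H_2$. Together they miss a fraction at most $\exp(-r16^{-k})=\exp(-4^k)\le1/N_1$ of all vertex pairs. Imposing instead a left vertex of $H_1$ and its neighborhood in a single coordinate gives $rN_1$ bicliques, which cover every edge of $H_2$.

Choose one of these two families with equal probability, and then a uniform member. The average of $\mathbf 1\{e\text{ is an edge}\}/\kappa_e$ over all vertex pairs of $H_2$ is at most $2r+2rN_1/N_1=4r$. Independent choices in the $\ell$ coordinates give an average of at most $(4r)^\ell=n^\tau$ in $H_3$. The fraction of non-edges in $H_3$ is at most $\ell/N_1=o(1)$. Both claims about $H$ follow from Markov's inequality.

(b) A biclique of $H_1$ lies in a product of $k$ bicliques of $H_0$, so its area is at most $\delta^k$. One of its sides therefore has density at most $\delta_1=\delta^{k/2}$.

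We claim that a left set and a right set of $j$-tuples from $H_1$, each of density greater than $j\delta_1$, contain two tuples that are non-adjacent in every coordinate. The case $j=1$ was just shown. For $j>1$, consider in each set the first coordinates whose fibers have density greater than $(j-1)\delta_1$. These first coordinates have density greater than $\delta_1$ on each side, so two of them are non-adjacent. Applying the induction hypothesis to their fibers proves the claim.

Thus every biclique of $H_2$ has area at most $r\delta_1=(64\sqrt\delta)^k\le(4r)^{-n_G}$. Every biclique of $H_3$ lies in one of at most $4^{\ell N_2}$ products of such bicliques, and each product has area at most $1/n$.

A binomial variable $X$ satisfies $Ee^X\le e^{2EX}$, and hence $\Pr(X\ge2EX+t)\le e^{-t}$. Take $t=n^\tau\ge N_2^2$, and apply a union bound to both sides of all these products. With probability $1-o(1)$, every product with side densities $\alpha$ and $\beta$ induces at most $(2n\alpha+t)(2n\beta+t)\le4n+4nt+t^2\le9n^{1+\tau}$ edges of $H$. ∎

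*The constraints.* Choose $n_G\ge12$ with $8\tau<\varepsilon$, and apply Lemma 3 to an instance of the biclique gap problem. If $H$ has fewer than $(1-\tau)n^2$ edges, report that there is no large biclique.

Otherwise, take groups $G_1,\dots,G_{n_G}$, each a copy of $\{1,\dots,n\}$, and label the $m=n_Gn$ components group by group. For $a\in G_g$ and $b\in G_{g+1}$, impose $a\to b$ unless $(a,b)$ is an edge of $H$. Impose $G_g\to G_{g'}$ whenever $g'\ge g+2$. These constraints are consistent and transitive.

The free pairs are the pairs within groups and the *cross pairs*, which correspond to edges of $H$. The number $q_1$ of cross pairs is at least $(1-\tau)^2n_Gn^2$, while $q-q_1\le n_Gn^2/2$. Hence

$$q_1/q\ge2/3-2\tau\ge1/2.$$

Let $\bar\mu(\xi)$ be the mean of $\mu_e$ over the cross pairs.

*Case (b): every design has small $\bar\mu$.* Fix a feasible order and two consecutive groups. Suppose that the $s$th member of $G_{g+1}$ to be added precedes $n_s$ members of $G_g$. These members and the first $s$ members of $G_{g+1}$ form a biclique, so $sn_s\le9n^{1+\tau}$. The number of inverted pairs between the two groups is therefore at most $9n^{1+\tau}(1+\log n)$. For large $n$, every design satisfies

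$$\bar\mu(\xi)\le n^{-1+2\tau}. \tag{13}$$

Whenever (13) holds, Hadamard's inequality and the arithmetic–geometric mean inequality give

$$\Phi(\xi)\le B(\xi)\le\bar\mu(\xi)^{q_1/q}\le n^{-2/3+4\tau}. \tag{14}$$

This already proves Theorem 3(iii). Indeed, let $H$ instead be a random bipartite graph with edge probability $1-\tau/2$. With high probability it has at least $(1-\tau)n^2$ edges and, by a union bound, the smaller side of every biclique has size $O(\log n)$. So (13) and (14) hold for every design.

*Case (a): a good design exists.* The intervals $J_i=[(g-1)n,gn]$, for $i\in G_g$, form an interval system, and $\min(z_i,z_j)/d_e\ge1/6$. Let $\nu$ give probability $1/3$ to each of the following:

- the label order;
- the order that reverses every group;
- the order $\dots,G_g\setminus S,\ T,\ S,\ G_{g+1}\setminus T,\dots$, where $g<n_G$ is uniform and $S\times T$ is the random biclique of Lemma 3(a).

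All these orders are feasible. We have $\rho_e(\nu)\ge1/3$ within groups, and $\rho_e(\nu)\ge\kappa_e/(3n_G)$ for cross pairs. By Theorem 2, for large $n$,

$$\Gamma(\tilde\nu)\succeq\operatorname{diag}(\gamma_e),\qquad\sum_e1/\gamma_e\le qn^{3\tau}.$$

Thus $\Phi^*\ge n^{-3\tau}$, and the optimal $A$-value is at most $2qn^{3\tau}$.

*Case (a): every design with small $\bar\mu$ is inefficient.* Singular designs have efficiency zero, so let $\xi$ be nonsingular and satisfy (13). By (2), (14) and $n^{1/p}=O(1)$,

$$D_{\rm eff}(\xi)=O(n^{-2/3+7\tau}).$$

Next, $\{\Gamma(\xi)^{-1}\}_{ee}\ge1/\Gamma(\xi)_{ee}\ge1/\mu_e$. By (3), the $A$-value of $\xi$ is at least $q_1/(4\bar\mu)$. Hence $A_{\rm eff}(\xi)=O(n^{-1+5\tau})$.

Finally, average the prediction variance in (3) over $\tilde\nu$, and apply Hölder's inequality. The $G$-value of $\xi$ is at least

$$\operatorname{tr}\{\Gamma(\xi)^{-1}\Gamma(\tilde\nu)\}\ge\sum_{e\text{ cross}}\frac{\gamma_e}{\mu_e}\ge\frac{q_1^3}{(\sum_e1/\gamma_e)\,q_1\bar\mu}\ge\frac{qn^{1-5\tau}}4.$$

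Hence $G_{\rm eff}(\xi)=O(n^{-1+5\tau})$. Since $m=n_Gn$ and $8\tau<\varepsilon$, all three efficiencies lie below the thresholds of Theorem 5 for large $n$.

*Conclusion.* Suppose that an algorithm as in Theorem 5 exists. Run it on the constraints above, and report a large biclique exactly when it returns a design that violates (13). In case (a) this happens with probability at least $2/3-o(1)$. In case (b) it happens with probability $o(1)$. After a constant number of repetitions, the biclique gap problem is solved with bounded error in time $\exp\{(\log N)^{O(1)}\}$. Under SSEH that problem is NP-hard, which contradicts the second assumption. ∎
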